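# On the Subgradients Needed to Solve Variational-Hemivariational Inequalities in $\mathbb R^n$: Exact Criteria for Thin Subdifferential Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coercive variational-hemivariational inequalities in $\mathbb R^n$ with an upper semicontinuous, compact convex valued operator and a locally Lipschitz potential $f=J\circ T$. We ask which closed parts of the graph of Clarke's gradient always supply a solution. For each prime $q$ we construct such a part, $\partial_qf$. If the graph has zero $(n+1)$-dimensional measure and $T$ is not injective, a closed part has this property if and only if it contains some $\partial_qf$. For semialgebraic $f$ and arbitrary $T$, a congruence between local indices decides the question. In general there is no smallest such part. These results strengthen the existence theorems of Tang, Wang, and Zhang.

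## 1. Introduction

Let $K\subset\mathbb R^n$ be closed and convex, and let $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $K_\phi:=K\cap\operatorname{dom}\phi\ne\emptyset$. Let $F:K\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. These assumptions hold throughout. Fix a bounded open set $\Omega\subset\mathbb R^N$, a linear map $T:\mathbb R^n\to L^p(\Omega;\mathbb R^k)$ with $1<p<\infty$, and an integrand $j:\Omega\times\mathbb R^k\to\mathbb R$ as in Section 2. Write $\hat u=Tu$, and let $j^\circ$ be Clarke's directional derivative in the second variable. Our subject is the following problem:

**(P)** find $u\in K_\phi$ and $u^*\in F(u)$ such that
$$\langle u^*,v-u\rangle+\phi(v)-\phi(u)+\int_\Omega j^\circ(x,\hat u;\hat v-\hat u)\,dx\ge0,\qquad\forall v\in K.$$

Three special cases are well known.

*Case 1.* A single-valued $F$ gives the problem of Motreanu and Rădulescu [2].

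*Case 2.* For $\phi=0$ one obtains the hemivariational inequality of Zhang and He [3].

*Case 3.* For $T=0$ one obtains a mixed variational inequality, which includes the classical variational inequality [4].

Hemivariational inequalities go back to Panagiotopoulos [5], who used them to model nonmonotone laws in mechanics. Tang and Huang [6] solved (P) under a quasimonotonicity assumption, and Tang, Wang, and Zhang [1] treated upper semicontinuous operators. Put
$$J(a)=\int_\Omega j(x,a(x))\,dx,\qquad f=J\circ T.$$
Their main result [1, Theorem 15] says that (P) is solvable under the following condition.

**(C3)** There is $n_0>0$ such that each $u\in K_\phi$ with $\|u\|>n_0$ admits $v\in K_\phi$ with $\|v\|<\|u\|$ and
$$\sup_{u^*\in F(u)}\langle u^*,v-u\rangle+\phi(v)-\phi(u)+J^\circ(\hat u;\hat v-\hat u)\le0.$$

For related problems, weaker coercivity conditions [7, 8] and degree theories for larger classes of operators [9] are available. The nonsmooth term, however, is usually expressed through the whole Clarke gradient; see the survey [10]. This set is a convex hull and can be large. We ask how much of it is needed.

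**Definition 1.** A *reduction* is a mapping $D:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph such that each $D(u)$ is contained in Clarke's gradient $\partial f(u)$. It defines the problem

**(P$_D$)** find $u\in K_\phi$, $u^*\in F(u)$, and $\xi\in D(u)$ such that
$$\langle u^*+\xi,v-u\rangle+\phi(v)-\phi(u)\ge0,\qquad\forall v\in K.$$

We call $D$ *admissible* if (P$_D$) is solvable for all $K,\phi,F$ satisfying (C3).

Every solution of (P$_D$) solves (P), so each admissible reduction sharpens [1, Theorem 15]. The limiting subdifferential is not always admissible. To see this, take $K=\mathbb R^2$, $\phi=0$, $f=-\|\cdot\|$, and $F(u)=u+(-u_2,u_1)$. Then $F(u)\ne u/\|u\|$ for $u\ne0$, and the limiting subgradients at $0$ have norm one.

The closest work known to us on topologically significant subgradients comes from other fields. It includes the weak slope of Degiovanni and Marzocchi [11], Vichery's homological subdifferential [12], and Fu's differential cycle [13, 14]. Arnaud, Humilière, and Viterbo [15, Theorem 1.4] proved the related fact that compact $\gamma$-supports in a cotangent bundle carry the cohomology of the base. We know of no earlier characterization of admissible reductions.

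Call $f$ *thin* if the Hausdorff measure $\mathcal H^{n+1}(\operatorname{gph}\partial f)$ is zero. Semialgebraic functions and differences of convex functions are thin. We prove the following.

1. For every $f$ as above and every prime $q$, a locally defined reduction $\partial_qf$ is admissible (Theorem 13).
2. If $f$ is thin and $\ker T\ne\{0\}$, then $D$ is admissible **if and only if** it contains $\partial_qf$ for some prime $q$ (Theorem 16). A nontrivial kernel is typical of discretized trace operators.
3. If $f$ is semialgebraic, admissibility is decided for every $T$ by a congruence between local indices (Theorem 18).

An admissible reduction can omit homological subgradients, and there can be arbitrarily many minimal admissible reductions (Examples 19 and 20).

## 2. Preliminaries

As in [1], $j(\cdot,y)$ is measurable for each $y$, and one of the following holds:

- $|j(x,y_1)-j(x,y_2)|\le l(x)|y_1-y_2|$, with $l\in L^{p/(p-1)}(\Omega)$;
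- $j(x,\cdot)$ is locally Lipschitz, and $|z|\le C(1+|y|^{p-1})$ for all $z\in\partial j(x,y)$.

We take $j(\cdot,0)$ to be integrable. This costs nothing, since subtracting it changes no derivative. Open balls are written $B(a,r)$, and $\Lambda:=\operatorname{gph}\partial f$.

**Lemma 2** (Chapter 2 of [16]). *The function $f$ is locally Lipschitz. The mapping $\partial f$ is locally bounded and has closed graph and nonempty convex values. Moreover, $\partial f(u)\subset T^*\partial J(\hat u)$, and*
$$\langle\xi,h\rangle\le J^\circ(\hat u;\hat h)\le\int_\Omega j^\circ(x,\hat u;\hat h)\,dx\qquad\text{for }\xi\in T^*\partial J(\hat u).\tag{1}$$
*For any $u,v$ there are $w\in[u,v]$ and $\zeta\in\partial f(w)$ with $f(v)-f(u)=\langle\zeta,v-u\rangle$.*

By Hölder's inequality, the integral in (1) is bounded when $u$ and $h$ are bounded.

**Lemma 3** (Cellina; Section 1.12 of [17]). *If $K$ is compact and $\varepsilon>0$, there is a continuous $F_\varepsilon:K\to\mathbb R^n$ whose graph lies in the $\varepsilon$-neighborhood of the compact set $\operatorname{gph}F$.*

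**Lemma 4** (Hopf; Chapter 5 of [18]). *Let $n\ge2$. Let $X$ be a closed ball from which finitely many open balls are removed, their closures being disjoint and interior to the ball. A continuous map $\partial X\to\mathbb R^n\setminus\{0\}$ extends to $X$ without zeros if its degree on the outer sphere equals the sum of its degrees on the inner spheres.*

**Lemma 5.** *Let $g:\mathbb R^n\to\mathbb R^n$ be polynomial, let $s\in\{0,1\}$, and let $A\subset\mathbb R^{2n}$ satisfy $\mathcal H^{n+s}(A)=0$. For almost every $c\in\mathbb R^n$, the set $\{u:(u,g(u)+c)\in A\}$ is $\mathcal H^s$-null. In particular, it is empty when $s=0$.*

This is Eilenberg's inequality [19, Theorem 7.7], applied on bounded sets to $(u,\xi)\mapsto\xi-g(u)$.

Let $M$ be the set of points of $\Lambda$ near which $\Lambda$ is an $n$-dimensional $C^1$ submanifold of $\mathbb R^{2n}$.

**Lemma 6.** *If $f$ is a difference of two finite convex functions, it is thin. If $f$ is semialgebraic, then*
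$$\mathcal H^n(\Lambda\setminus M)=0.\tag{2}$$
*Every $f$ satisfying (2) is thin.*

*Proof.* In both cases $\Lambda$ has Hausdorff dimension at most $n$, by [14, Section 3] and [20], respectively. In the second case $\Lambda$ is semialgebraic, and the $n$-dimensional strata of a $C^1$ stratification lie in $M$. The last assertion follows from $\mathcal H^{n+1}(M)=0$. ∎

We next recall the degree for convex valued mappings [21] in a convenient form. Fix a continuous $E:\mathbb R^{2n}\to\mathbb R^n$ that vanishes on $\Lambda$ and satisfies
$$\langle\zeta-\xi,E(u,\xi)\rangle>0\qquad\text{whenever }\xi\notin\partial f(u),\ \zeta\in\partial f(u).\tag{3}$$
Near each point outside $\Lambda$, separation and upper semicontinuity give a constant unit vector with this property. To obtain $E$, glue these vectors by a partition of unity and multiply by the distance to $\Lambda$.

A *test pair* $(g,U)$ consists of a bounded open $U\subset\mathbb R^n$ and a continuous $g:\overline U\to\mathbb R^n$ such that the compact set
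$$Z(g)=\{u\in\overline U:g(u)\in\partial f(u)\}$$
misses $\partial U$. Its *degree* is the Brouwer degree
$$d(g,U)=\deg\big(E(\cdot,g(\cdot)),U,0\big).$$
It is additive over disjoint open subsets of $U$ covering $Z(g)$. By a linear homotopy, $d(g,U)=\deg(e,U,0)$ for every continuous $e$ with
$$\langle\zeta-g(u),e(u)\rangle>0\qquad\text{for all }u\in\partial U,\ \zeta\in\partial f(u).\tag{4}$$
If $a$ is isolated in $Z(g)$, we write $\operatorname{ind}(g,a)$ for the degree on a small ball about $a$.

A test pair *avoids* a reduction $D$ if $g(u)\notin D(u)$ for all $u\in\overline U$. A small uniform perturbation of $g$ leaves it a test pair of the same degree that still avoids $D$. In particular, we may replace $g$ by a polynomial map and then apply Lemma 5.

**Definition 7.** (i) We write $\xi\notin\partial_*f(u)$ if there are $\sigma,\delta>0$ and a continuous $H:B(u,\delta)\times[0,\delta]\to\mathbb R^n$ with
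$$\|H(v,t)-v\|\le t,\qquad f(H(v,t))-f(v)-\langle\xi,H(v,t)-v\rangle\le-\sigma t.\tag{5}$$
Thus $\xi\in\partial_*f(u)$ means that $f-\langle\xi,\cdot\rangle$ has weak slope zero at $u$, in the sense of [11].

(ii) Let $q$ be prime. An open set $W\subset\mathbb R^{2n}$ is *$q$-negligible* if $\mathcal H^{n+1}(W\cap\Lambda)=0$ and $q$ divides the degree of every test pair whose graph lies in $W$. Let $W_q$ be the union of all such sets, and define
$$\operatorname{gph}\partial_qf=\operatorname{gph}\partial_*f\setminus W_q.$$

Condition (5) persists near $(u,\xi)$ with $\sigma/2$ and $\delta/2$. If $\xi\notin\partial f(u)$, it holds with $H(v,t)=v+th$, where $h$ is a unit vector satisfying $f^\circ(u;h)<\langle\xi,h\rangle$. Hence $\partial_*f$ and $\partial_qf$ are reductions.

**Lemma 8.** *A test pair that avoids $\partial_*f$ has degree zero.*

*Proof.* Let $(g,U)$ be such a pair. Cover $\overline U$ by balls $B(a_i,\delta_i/2)$, $1\le i\le s$, where $H_i,\sigma_i,\delta_i$ satisfy (5) at $(a_i,g(a_i))$ and $\|g-g(a_i)\|\le\sigma_i/2$ on $\overline U\cap B(a_i,\delta_i)$. Take a subordinate partition of unity $(\lambda_i)$ and $0<\varepsilon<\min_i\delta_i/2$.

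Put $\eta_0(u)=u$. Define $\eta_i(u)=H_i(\eta_{i-1}(u),\varepsilon\lambda_i(u))$ for $u\in B(a_i,\delta_i/2)$, and $\eta_i(u)=\eta_{i-1}(u)$ otherwise. Inductively, $\|\eta_i(u)-u\|\le\varepsilon\sum_{r\le i}\lambda_r(u)$, so these maps are well defined. They are continuous because $H_i(v,0)=v$. For $\eta=\eta_s$, summing (5) gives
$$f(\eta(u))-f(u)-\langle g(u),\eta(u)-u\rangle\le-\frac\varepsilon2\sum_i\sigma_i\lambda_i(u)<0.$$
Thus $u-\eta(u)$ has no zero in $\overline U$. By Lemma 2, there is $\zeta\in\partial f(w)$, with $\|w-u\|\le\varepsilon$, such that $\langle\zeta-g(u),u-\eta(u)\rangle>0$.

For small $\varepsilon$ and all $u\in\partial U$, compactness and (3) show that the same $\zeta$ satisfies $\langle\zeta-g(u),E(u,g(u))\rangle>0$. The linear homotopy between the two fields therefore has no zero on $\partial U$, and $d(g,U)=0$. ∎

**Theorem 9.** *If a test pair $(g,U)$ avoids $\partial_qf$, then $q$ divides $d(g,U)$.*

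*Proof.* Countably many negligible sets cover $W_q$, so $\mathcal H^{n+1}(W_q\cap\Lambda)=0$. By Lemma 5 we may assume that $Z(g)\cap A$ is $\mathcal H^1$-null, where
$$A=\{u\in U:(u,g(u))\in W_q\}.$$
The compact set $Z_*=\{u\in\overline U:g(u)\in\partial_*f(u)\}$ lies in the open set $A$.

Let $a\in Z_*$. The distances from $a$ to the points of $Z(g)\cap A$ form a null set. Hence there is a ball $V$ about $a$ such that $\overline V\subset A$, the sphere $\partial V$ misses $Z(g)$, and the graph of $g|_{\overline V}$ lies in a single negligible set. Cover $Z_*$ by such balls $V_1,\dots,V_s$, and put
$$U_i=V_i\setminus\bigcup_{r<i}\overline V_r\quad(1\le i\le s),\qquad U_0=U\setminus\bigcup_{r\le s}\overline V_r.$$
These disjoint open sets cover $Z(g)$. For $i\ge1$, the prime $q$ divides $d(g,U_i)$. Since $\overline U_0$ misses $Z_*$, Lemma 8 gives $d(g,U_0)=0$. The result follows by additivity. ∎

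**Remark 10.** The composition of local deformations in Lemma 8 is borrowed from metric critical point theory [11, 22]. It applies to a nonpotential $g$ because the vector $g(u)$ stays fixed while the point $u$ is moved.

## 3. Admissible Reductions and Applications to Existence Theorems

We begin with the coercivity conditions. Besides (C3), the following two are used in [1].

**(C1)** For some $u_0\in K_\phi$, the following set is bounded:
$$\Big\{u\in K_\phi:\inf_{w\in F(u)+T^*\partial J(\hat u)}\langle w,u-u_0\rangle+\phi(u)-\phi(u_0)<0\Big\}.$$

**(C4)** Condition (C3) holds with strict inequality and with $\int_\Omega j^\circ(x,\hat u;\hat v-\hat u)\,dx$ in place of $J^\circ(\hat u;\hat v-\hat u)$.

In [1], $u_0$ is also required to minimize $\phi$ on $K$, which we do not need. For a reduction $D$ we use one further condition. It is a variant of familiar boundary conditions [4, 7, 8], and we claim no novelty for it.

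**(C$_D$)** There is a bounded open convex set $O$ meeting $K_\phi$ such that, for all $u\in K_\phi\cap\partial O$, $u^*\in F(u)$, and $\xi\in D(u)$, some $v\in K_\phi\cap O$ satisfies
$$\langle u^*+\xi,v-u\rangle+\phi(v)-\phi(u)\le0.$$

**Proposition 11.** *Let $D$ be a reduction. Every solution of (P$_D$) solves (P). Moreover, (C4) implies (C3), and each of (C1) and (C3) implies (C$_D$).*

*Proof.* Use the inclusion $D(u)\subset T^*\partial J(\hat u)$ and (1). For the last assertion, let $O$ be a sufficiently large ball about the origin. Take $v=u_0$ under (C1), and the given $v$ under (C3). ∎

**Proposition 12.** *Suppose that no test pair of degree one avoids the reduction $D$. If (C$_D$) holds, then (P$_D$) has a solution in $\overline O$. In particular, $D$ is admissible.*

*Proof.* First let $K$ be compact. Put $\psi=\phi+I_K$, where $I_K$ is the indicator function. For $0<\varepsilon\le1$, let $P_\varepsilon=(I+\varepsilon\partial\psi)^{-1}:\mathbb R^n\to K$ be the proximal map, which is continuous. With $F_\varepsilon$ from Lemma 3, define
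$$g_\varepsilon(w)=-F_\varepsilon(P_\varepsilon w)-\frac{w-P_\varepsilon w}{\varepsilon}.$$
Let $R=1+\max_{v\in K}\|v\|$. If $\|w\|=R$, then $\langle w-P_\varepsilon w,w\rangle\ge R$. Hence
$$\langle\zeta-g_\varepsilon(w),w\rangle\ge R(\varepsilon^{-1}-c)\qquad\text{for }\zeta\in\partial f(w),$$
with $c$ independent of $\varepsilon$ and $w$. By (4), $(g_\varepsilon,B(0,R))$ is a test pair of degree one for small $\varepsilon$. So there is $w_\varepsilon\in B(0,R)$ with $\xi_\varepsilon:=g_\varepsilon(w_\varepsilon)\in D(w_\varepsilon)$.

With $u_\varepsilon=P_\varepsilon w_\varepsilon$ we have
$$-F_\varepsilon(u_\varepsilon)-\xi_\varepsilon=\frac{w_\varepsilon-u_\varepsilon}{\varepsilon}\in\partial\psi(u_\varepsilon).$$
Both terms on the left are bounded, so $w_\varepsilon-u_\varepsilon\to0$. Along a sequence $\varepsilon\to0$, the triple $(u_\varepsilon,F_\varepsilon(u_\varepsilon),\xi_\varepsilon)$ converges to some $(u,u^*,\xi)$. Closedness of the graphs gives $u^*\in F(u)$, $\xi\in D(u)$, and $-u^*-\xi\in\partial\psi(u)$. This is (P$_D$).

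For general $K$, apply the compact case to $K\cap\overline O$. The resulting $u$ minimizes the convex function $h=\langle u^*+\xi,\cdot\rangle+\phi$ on that set. There is also a minimizer in $O$: either $u$ itself or the point given by (C$_D$). That point is a local, hence global, minimizer of $h$ on $K$. Therefore $u$ minimizes $h$ on $K$. Admissibility follows from Proposition 11. ∎

**Theorem 13.** *Let $q$ be any prime and let $D=\partial_qf$. If (C$_D$) holds, in particular if (C1) or (C3) holds, then (P$_D$) has a solution. Under (C4), the set of its solutions $u$ is nonempty and compact.*

*Proof.* Existence follows from Theorem 9 and Propositions 11 and 12. Under (C4), no point of norm greater than $n_0$ solves (P). The solution set is closed because $F$ and $D$ are locally bounded and the graphs of $F$, $D$, and $\partial(\phi+I_K)$ are closed. ∎

**Remark 14.** Theorem 13 compares with earlier results as follows.

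(i) It implies Theorems 11, 15, and 17 of [1], and hence Theorem 3.3 of [3], with no additional assumption.

(ii) The multiplier is located in $\partial_qf(u)$, and coercivity has to be checked only on this set. Taking $K=\{u\}$ shows that the set is never empty.

We now turn to necessity. The use of Hopf's theorem for this purpose is a classical device of fixed point theory.

**Theorem 15.** *Let $f$ be thin. A reduction $D$ is admissible if and only if no test pair of degree one avoids it. If $D$ is not admissible, then (P$_D$) has no solution for $K=\mathbb R^n$, $\phi=0$, and some continuous single-valued $F$ satisfying (C1), (C3), and (C4).*

*Proof.* By Proposition 12, it suffices to construct $F$ from a test pair $(g,U)$ of degree one that avoids $D$. By Lemma 5, we may assume that $\mathcal H^1(Z(g))=0$.

Cover $Z(g)$ by finitely many open balls that meet it and whose radii sum to less than $\frac12\operatorname{dist}(Z(g),\mathbb R^n\setminus U)$. Whenever two closures meet, replace the two balls by one that contains both and whose radius is at most the sum of theirs. This process ends with balls $Q_1,\dots,Q_s$ that cover $Z(g)$ and have disjoint closures in $U$. By additivity, $\sum_id(g,Q_i)=1$. If $n=1$, each term lies in $\{-1,0,1\}$, and we keep only one interval, of degree one.

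Let $Q$ be the union of the retained balls, and let $B$ be a ball about $0$ containing $\overline Q$. Put $e=E(\cdot,g(\cdot))$ on $\overline Q$ and $e(u)=u$ outside $B$. Extend $e$ continuously and without zeros over $\overline B\setminus Q$. This is possible by Lemma 4 if $n\ge2$, and by linear interpolation if $n=1$.

Choose a continuous $\chi:\mathbb R^n\to[0,1]$ that vanishes near $Z(g)\cap Q$ and equals one outside $Q$. Then $e$ has no zero on $\operatorname{supp}\chi$. By local boundedness there is a continuous $\rho>0$ such that
$$\rho(u)\|e(u)\|>\max_{\zeta\in\partial f(u)}\|\zeta\|\quad(u\in\operatorname{supp}\chi),\tag{6}$$
$$\rho(u)\|u\|^2>\int_\Omega j^\circ(x,\hat u;-\hat u)\,dx\quad(u\notin B).\tag{7}$$
Define $F=\chi\rho e-(1-\chi)g$, where terms containing $1-\chi$ are taken to be zero outside $Q$.

Where $\chi(u)=0$, we have $-F(u)=g(u)\notin D(u)$. Where $\chi(u)>0$, conditions (3) and (6) give, for every $\zeta\in\partial f(u)$,
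$$\langle\zeta+F,e\rangle=(1-\chi)\langle\zeta-g,e\rangle+\chi\big(\langle\zeta,e\rangle+\rho\|e\|^2\big)>0.$$
Thus $-F(u)\notin D(u)$ for every $u$, and (P$_D$) has no solution. Outside $B$ we have $F(u)=\rho(u)u$. By (7) and (1), conditions (C4) and (C3) hold with $v=0$, and (C1) holds with $u_0=0$. ∎

**Theorem 16.** *Let $f$ be thin and let $\ker T\ne\{0\}$. A reduction $D$ is admissible if and only if there is a prime $q$ such that $\partial_qf(u)\subset D(u)$ for all $u\in\mathbb R^n$.*

*Proof.* Sufficiency follows from Theorem 13. For necessity, let $\Gamma$ be the set of degrees of the test pairs that avoid $D$. A large constant map shows that $0\in\Gamma$. We prove that $\Gamma$ is a subgroup of $\mathbb Z$.

Choose orthonormal coordinates $u=(y,t)$ whose last axis lies in $\ker T$. Then $\partial f(y,t)$ does not depend on $t$, and its elements have last coordinate zero.

*Negatives.* Let $(g,U)$ avoid $D$, and let $S$ be the reflection in the last coordinate. Since $S$ fixes every subgradient, $Z(Sg)=Z(g)$ and $Sg=g$ on this set. Hence $(Sg,U)$ avoids $D$. The field $SE(\cdot,g(\cdot))$ satisfies (4) for $Sg$, so $d(Sg,U)=-d(g,U)$.

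*Sums.* Let $(g_1,U_1)$ and $(g_2,U_2)$ avoid $D$. By Lemma 5, we may assume that the projections $A_1,A_2$ of $Z(g_1),Z(g_2)$ on the last axis are compact null sets. Given $\varepsilon>0$, choose $t_0<\dots<t_s$ outside $A_1$, with gaps less than $\varepsilon$ and $A_1\subset(t_0,t_s)$.

Each $A_1\cap[t_{i-1},t_i]$ is a compact subset of $(t_{i-1},t_i)$. An increasing homeomorphism of $[t_{i-1},t_i]$ can therefore move it into a subinterval that misses $A_2$. Extending by the identity gives an increasing homeomorphism $\tau$ of $\mathbb R$ with $|\tau(t)-t|<\varepsilon$ and $\tau(A_1)\cap A_2=\emptyset$.

Put $\Phi(y,t)=(y,\tau(t))$. Since $\partial f\circ\Phi=\partial f$, the pair $(g_1\circ\Phi^{-1},\Phi(U_1))$ is a test pair with coincidence set $\Phi(Z(g_1))$. The field $E(\cdot,g_1(\cdot))\circ\Phi^{-1}$ satisfies (4) for it, and $\Phi$ preserves orientation. Its degree is therefore $d(g_1,U_1)$. For small $\varepsilon$ it avoids $D$, because its graph lies within $\varepsilon$ of the graph of $g_1$.

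The two coincidence sets are now disjoint. Restrict the pairs to neighborhoods of these sets with disjoint closures. Their union is a test pair that avoids $D$ and has degree $d(g_1,U_1)+d(g_2,U_2)$.

Thus $\Gamma$ is a subgroup. If $D$ is admissible, Theorem 15 gives $1\notin\Gamma$, so $\Gamma\subset q\mathbb Z$ for some prime $q$. The complement of $\operatorname{gph}D$ is then $q$-negligible, and $\partial_qf\subset D$. ∎

To treat arbitrary $T$, we attach multiplicities to the points of $M$. They are modeled on those of the differential cycle [13], but no theory of currents is needed. Call $z=(a,\xi)\in M$ *vertical* if $\Lambda$ coincides with $\{a\}\times\mathbb R^n$ near $z$. We refer to $a$ as the *base point* of $z$.

**Lemma 17.** *There is a locally constant $\mu:M\to\{0,1,2,\dots\}$ with the following properties.*

*(i) Through every $z=(a,\xi)\in M$ passes the graph of an affine map transversal to $M$ at $z$. Every $C^1$ map $g$ whose graph meets $M$ transversally at $z$ satisfies $|\operatorname{ind}(g,a)|=\mu(z)$.*

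*(ii) If $z$ is vertical, this index has the same value $\iota(z)$ for all such $g$.*

*(iii) If $z$ is not vertical, every neighborhood of $z$ contains points of $M$, with infinitely many different base points, at each of which both indices $\mu(z)$ and $-\mu(z)$ are attained by transversal affine maps.*

*Proof.* Near $z$ choose $C^1$ coordinates $(\alpha,\beta)$, ranging over a product of two balls in $\mathbb R^n$, in which $\Lambda=\{\beta=0\}$. In these coordinates, $\beta\mapsto E(\alpha,\beta)$ vanishes only at $0$. Its local degree $\kappa$ is independent of $\alpha$ by homotopy invariance.

Transversality at a point of $\Lambda$ in this chart means that the derivative $L$ of $u\mapsto\beta(u,g(u))$ is invertible there. The coincidence is then isolated. Freezing $\alpha$ by a homotopy and using the product rule for degrees, we find that its index is
$$\kappa\,\operatorname{sign}\det L.\tag{8}$$
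Write $d\beta=(B_1\ B_2)$ in the variables $(u,\xi)$. For an affine $g$ with linear part $A$, we have $L=B_1+B_2A$. Since $d\beta$ has rank $n$, there are matrices $X,Y$ with $B_1X+B_2Y=I$. Perturb $X$ slightly to an invertible matrix. Then $A_0=YX^{-1}$ gives an invertible $L_0=B_1+B_2A_0$. This proves (i) with $\mu=|\kappa|$, and (8) shows that $\mu$ is well defined and locally constant.

At a vertical point take $\beta=u-a$. Then $L=I$ for every $g$, which proves (ii).

Suppose that $z$ is not vertical. The equality $B_2=0$ says that the base point projection has zero differential on $M$. This cannot hold throughout a neighborhood of $z$ in $M$. Hence, arbitrarily near $z$, there is a nonempty open subset of $M$ on which $B_2\ne0$, and it has infinitely many base points. At any of its points, take $A_0,L_0$ as above and a vector $v$ with $w:=L_0^{-1}B_2v\ne0$. For $A=A_0+t\,vw^{\mathsf T}$,
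$$\det L=(1+t\|w\|^2)\det L_0.$$
This takes both signs, and (iii) follows from (8). ∎

For a reduction $D$, let $m(D)\ge0$ be the greatest common divisor of the numbers $\mu(z)$, where $z$ runs over the nonvertical points of $M\setminus\operatorname{gph}D$. We put $m(D)=0$ if there are no such points or all these numbers vanish.

**Theorem 18.** *Let $T$ be arbitrary, and let $f$ be semialgebraic or, more generally, satisfy (2).*

*(i) A reduction $D$ fails to be admissible if and only if there are $s\ge0$ vertical points $z_1,\dots,z_s\notin\operatorname{gph}D$, with distinct base points, such that*
$$1-\sum_{i=1}^s\iota(z_i)\in m(D)\,\mathbb Z.\tag{9}$$

*(ii) For every prime $q$, the graph of $\partial_qf$ is the closure of $\{z\in M:q\nmid\mu(z)\}$.*

*Proof.* Given a test pair, replace $g$ by a nearby polynomial map and add a small generic constant. Apply Lemma 5 to $\Lambda\setminus M$, and Sard's theorem to $(u,\xi)\mapsto\xi-g(u)$ on $M$. The new graph meets $\Lambda$ only in $M$, and transversally. The coincidence set is then finite, and the degree is the sum of the local indices.

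(i) If $D$ is not admissible, Theorem 15 gives a test pair of degree one that avoids $D$. Put it in the position just described. Its intersections with $M$ lie outside $\operatorname{gph}D$ and have distinct base points. The nonvertical ones contribute multiples of $m(D)$, so the vertical ones satisfy (9).

Conversely, (9) yields a finite representation
$$1=\sum_i\iota(z_i)+\sum_r\epsilon_r\,\mu(z_r'),\qquad\epsilon_r=\pm1,$$
with nonvertical points $z'_r\in M\setminus\operatorname{gph}D$, possibly repeated. Since $\operatorname{gph}D$ is closed, Lemma 17(iii) lets us replace each $z'_r$ by a nearby point outside $\operatorname{gph}D$ at which the index $\epsilon_r\mu(z'_r)$ is attained. We can do so with all base points distinct, including those of the $z_i$.

The corresponding affine maps, on small balls with disjoint closures about the base points, form a test pair of degree one that avoids $D$. By Theorem 15, $D$ is not admissible.

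(ii) Let $\Lambda_q$ be the stated closure. By the first paragraph, every test pair whose graph misses $\Lambda_q$ has degree divisible by $q$. So the complement of $\Lambda_q$ is $q$-negligible, and $\operatorname{gph}\partial_qf\subset\Lambda_q$.

If $q\nmid\mu(z)$, take a transversal affine map through $z$, on a ball containing no other coincidence. Theorem 9 gives $z\in\operatorname{gph}\partial_qf$. This graph is closed, so it contains $\Lambda_q$. ∎

**Example 19.** Let $u=(w,t)\in\mathbb C\times\mathbb R=\mathbb R^3$, let $\Omega=(0,1)$, and let $Tu$ be the constant function $w$. For an integer $\nu\ge2$, take the Lipschitz semialgebraic integrand $j_\nu(re^{i\theta})=r\cos\nu\theta$. Then $f(w,t)=j_\nu(w)$. Away from the origin, the gradient of $j_\nu$ is
$$\gamma_\nu(\theta)=\tfrac{\nu+1}2e^{-i(\nu-1)\theta}-\tfrac{\nu-1}2e^{i(\nu+1)\theta},$$
and $\partial j_\nu(0)$ is the convex hull of this curve.

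Over points with $w\ne0$ we have $\mu=1$, as the choice $\beta=\nabla f(u)-\xi$ shows. Let $c$ be interior to the convex hull and not on the curve. The graph of $g(w,t')=(c,t-t')$ is transversal to $M$ at $z=((0,t),(c,0))$. The field $(|w|(\nabla j_\nu(w)-c),\,t'-t)$, extended continuously to $w=0$, satisfies (4). Hence $\mu(z)$ is the absolute value of the winding number of $\gamma_\nu$ about $c$. For $c=0$ this is $\nu-1$, since the first term of $\gamma_\nu$ dominates the second.

For $\nu=3$ the curve is a deltoid traversed twice. Suppressing the last coordinate, Theorem 18(ii) gives:

- $\partial f(0,t)$ is the solid triangle spanned by the three cusps;
- $\partial_qf(0,t)$ is the filled deltoid for odd $q$;
- $\partial_2f(0,t)$ is the deltoid curve alone.

In particular, $0\in\partial_*f(0)\setminus\partial_2f(0)$. The vector $0$ is also a homological subgradient in the sense of [12], because $\{f<0\}$ has three components near the origin.

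Now take $K=\mathbb R^3$, $\phi=0$, and $F(u)=Au-(c,0)$. Here $A$ is positive definite but need not be symmetric, and $c$ lies in the triangle but not on the curve. Condition (C4) holds. The conclusion of [1, Theorem 15] is already met by $u=0$.

Theorem 13 with $q=2$ gives a different solution. If it had $w=0$, the last equation would force $t=0$, and $c$ would lie on the curve. So $w\ne0$, and $Au+\nabla f(u)=(c,0)$ holds in the classical sense.

**Example 20.** Keep $T$, and choose distinct primes $q_1,\dots,q_s$ with $s\ge2$ and distinct points $w_1,\dots,w_s\in\mathbb C$. Using cutoff functions, form a Lipschitz semialgebraic $j$ equal to $j_{q_i+1}(\cdot-w_i)$ near each $w_i$. The point $z_i=((w_i,0),0)$ has multiplicity $q_i$, so it lies in $\operatorname{gph}\partial_qf$ exactly when $q\ne q_i$.

By Theorem 16, an admissible reduction contained in $\partial_{q_i}f$ contains some $\partial_qf$, and necessarily $q=q_i$. Thus $\partial_{q_1}f,\dots,\partial_{q_s}f$ are distinct minimal admissible reductions. The intersection of any two is not admissible, and there is no smallest admissible reduction.

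**Remark 21.** Neither hypothesis of Theorem 16 can be removed.

(i) Let $n=1$ and $f(u)=-|u|$, with $T$ injective. The points $(0,\xi)$ with $|\xi|<1$ are vertical, with $\iota=-1$. By Theorem 18 they lie in every $\operatorname{gph}\partial_qf$, yet deleting all of them leaves an admissible reduction.

(ii) Let $f(y,t)=h(y)$ on $\mathbb R^2$, where $h$ is Lipschitz and $h'=\pm1$ almost everywhere, each sign occurring with positive measure in every interval. Then $\partial f\equiv[-1,1]\times\{0\}$, and $\Lambda$ has dimension exactly $n+1$.

For $|c|\le1$, a test pair avoiding $D\equiv\{(c,0)\}$ has degree zero, because (3) makes its field homotopic on the boundary to the zero-free field $(c,0)-g$. Proposition 12 therefore gives uncountably many disjoint admissible reductions. They cannot all contain one of the countably many $\partial_qf$.

For potentials that are not thin, Theorem 13 remains valid, but we do not claim that it is optimal.
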